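# Near-minimax distributed estimation in modal regression models with a fixed number of communication rounds

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

We study linear modal regression when $n=Km$ observations are held by $K$ machines, each sending $B\ge C_0\log n$ bits in each of $R$ rounds. The dimension $p$ and $R$ are fixed, and the error density has a well-separated, nondegenerate mode and known Hölder smoothness $s>2$. We determine the minimax error over all protocols up to a logarithmic factor, and up to a constant away from the transition between two coding regimes. For $s\ge5/2$, two rounds of $O(\log n)$ bits attain the pooled-sample rate $n^{-(s-1)/(2s+1)}$ with any number of machines. For $s>5/2$, a two-round estimator also has a Bahadur representation with negligible remainder. Up to logarithmic factors, one round attains the pooled rate exactly when $B$ exceeds $\min\{(K/m^{s-2})^{p/(2s+1)},\,m^{(s+2)/(2s+1)}\}$.

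**KEYWORDS** Modal regression; distributed estimation; Bahadur representation; communication constraints; minimax lower bound

## 1. Introduction

Large data sets are often spread over many machines, and moving them to one place can cost more than fitting a model. A distributed estimator is therefore judged by its error, the length of its messages and its number of communication rounds.

Three lines of work bear on this trade-off. The first uses a single round. Shi et al. (2018) averaged local estimators in cube-root problems. Salehkaleybar et al. (2021) let each machine report gradients of a smooth convex loss on a grid near its own estimate.

The second line refines an initial estimator over several rounds (Chen et al., 2019; Jordan et al., 2019). For binary response models, Chen et al. (2022) combined Newton steps with shrinking bandwidths and reached the optimal nonparametric rate in $O(\log\log n)$ rounds.

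The third line finds minimax rates under a bit budget. Zhu and Lafferty (2018), Barnes et al. (2020) and Yuan et al. (2025) did so for the estimation of a whole function. Whether interaction helps depends on the problem. It helps in two-party density estimation (Liu, 2021), but not in one-bit mean estimation (Lau & Scarlett, 2026).

We consider modal regression, which describes the most likely response. With pooled data and three derivatives, the kernel estimator of Kemp and Santos Silva (2012) and Yao and Li (2014) converges at rate $n^{-2/7}$, the optimal rate for a density mode (Tsybakov, 1990). Wang and Li (2021) and Wang (2023) proposed distributed versions based on a surrogate loss and on local quadratic approximations, respectively.

Ma and Xia (2025) introduced a linear-type update and obtained a Bahadur expansion for it in their Proposition 2.2. The remainder there contains the error of the initial estimator, so the result does not show that communication improves on that estimator. We know of no communication lower bound for this model.

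We first give an update whose remainder depends on the initial error through its $(s-1)$th power. We then remove the need for an initial estimator and, under Conditions (C1)–(C4) below, determine up to a logarithmic factor what any protocol can achieve with a fixed number of rounds and $B\ge C_0\log n$ bits per message. Ma and Xia assume three derivatives, that is, $s=3$. In that case one round of short messages loses a power of $n$ when $m\asymp n^\alpha$ with $0<\alpha<1/2$, whereas two rounds always attain $n^{-2/7}$.

Section 2 describes the method and the results, and Section 3 evaluates the rates in two examples. The proofs are in the Appendix. The paper is theoretical and reports no experiments.

## 2. Methodology

### 2.1. A polynomial-type estimator

Consider the model
$$Y_i=X_i^\top\beta_0+\varepsilon_i,\qquad i=1,\dots,n,$$
where $X_i\in\mathbb R^p$ and the conditional density $f(\cdot\mid x)$ of the error has its mode at zero. Let $s>2$ be its smoothness, and put $q=2s+1$ and $\ell=\lceil s\rceil-1$.

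Let $\mathcal K$ be an even Schwartz function with $\int\mathcal K=1$ and $\int u^j\mathcal K(u)\,du=0$ for $1\le j<\ell$. For a constant $L\ge1$, let $w(x)=1\{\|x\|\le L\}$ and
$$\zeta_h(\beta;x,y)=\frac{w(x)\,x}{h^2}\,\mathcal K'\Big(\frac{x^\top\beta-y}{h}\Big),\qquad S_{nh}(\beta)=\frac1n\sum_{i=1}^n\zeta_h(\beta;X_i,Y_i).$$
Thus $S_{nh}$ is the gradient of the usual kernel objective, with large covariates trimmed. Given an initial estimator $\hat\beta^{(0)}$, form the Taylor polynomial
$$T_{nh}(\beta)=\sum_{r=0}^{\ell-1}\frac1{r!}\nabla^rS_{nh}(\hat\beta^{(0)})\big[(\beta-\hat\beta^{(0)})^{\otimes r}\big].\tag{1}$$
Define $\hat\beta$ as a zero of $T_{nh}$ nearest to $\hat\beta^{(0)}$, or as $\hat\beta^{(0)}$ if there is none. The $d_0=p+\dots+p^\ell$ coefficients are sample averages, so they can be collected in one round.

For $s\le3$ we may use the Gaussian kernel $\phi$. With $u_i=(Y_i-X_i^\top\hat\beta^{(0)})/h$, the estimator is then the Newton step
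$$\hat\beta=\hat\beta^{(0)}+h\Big[\sum_iw(X_i)X_iX_i^\top(1-u_i^2)\phi(u_i)\Big]^{-1}\sum_iw(X_i)X_iu_i\phi(u_i).$$
Apart from trimming, the update of Ma and Xia (2025) is this formula without the factor $1-u_i^2$.

### 2.2. The distributed algorithm

Each of $K$ machines holds $m=n/K$ observations. In an *$(R,B)$-protocol*, all machines simultaneously write $B$ bits on a public board in each of $R$ rounds. A message may depend on the sender's data, on earlier rounds and on shared randomness. A master computes the estimate from the board and the shared randomness.

Suppose that $\beta_0$ is known to within $\xi$ and that we want to use a bandwidth $h<\xi$. A machine can describe its score on about $(\xi/h)^p$ cells. Alternatively, it can list its roughly $m\xi$ observations with small residuals, at a cost of order $\log n$ bits each. The fraction of either description that fits in a message suggests the function
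$$\omega(h,\xi)=\min\Big\{1,\ B\max\Big(\frac{h^p}{\xi^p},\frac1{m\xi\log n}\Big)\Big\}.$$
Put $h_*=n^{-1/q}$, $\xi_*=h_*^{s-1}$, $h_0=m^{-1/q}$ and $\xi_0=h_0^{s-1}$. For $t\ge1$, let $h_t$ solve $nh^q\omega(h,\xi_{t-1})=1$. Explicitly,
$$h_t=\max\Big\{h_*,\ \min\Big[\Big(\frac{\xi_{t-1}^p}{nB}\Big)^{\frac1{q+p}},\Big(\frac{\xi_{t-1}\log n}{KB}\Big)^{\frac1q}\Big]\Big\},\qquad \xi_t=\xi_t(B)=h_t^{s-1}.\tag{2}$$
Since $\omega(h,\xi)=1$ for $h\ge\xi$,
$$h_*\le h_t\le\max(h_*,\xi_{t-1})\le h_{t-1}.\tag{3}$$
The choice of description is governed by
$$\Gamma_t=\frac{(\xi_{t-1}/h_t)^p}{m\xi_{t-1}}.$$

In the algorithm, $\mathcal K$ is supported in $[-1,1]$. Fix a failure probability $\gamma$ and put $\gamma_t=6^{t-R}\gamma$. The constants $A_t\ge1$ and $m_0$ are chosen in the Appendix. Each machine splits its data into blocks $0,\dots,R$ of size $m'=\lfloor m/(R+1)\rfloor$.

Round $t$ uses block $t$, with $h=h_t$, $\xi=\xi_{t-1}$ and $A=A_{t-1}$. Machine $k$ has a centre $\tilde\beta_k$, which it sends in half of its message. Let $Q_k=\{\beta:\|\beta-\tilde\beta_k\|_\infty\le A\xi\}$. The other half of the message follows one of two schemes.

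**Scheme I (used if $h>\xi$ or $\Gamma_t\le\log n$).** Call the cubes $h(v+[0,1)^p)$, $v\in\mathbb Z^p$, *cells*. Colour each by the residue of $v$ modulo $\lceil2A\xi/h\rceil+1$, taken coordinatewise, and let $N$ be the number of colours. Each $Q_k$ meets at most one cell of each colour.

Set $b=1$ if $h>\xi$, and $b=\min\{N,\lfloor B/(2d_0)\rfloor\}$ otherwise. Deal the colours cyclically, $b$ to each machine. For each cell that meets $Q_k$ and has one of its colours, machine $k$ reports the block sums of $\nabla^r\zeta_h$, $r<\ell$, at the centre of the cell.

If $h>\xi$, the entries are rounded to multiples of $1/n$. Otherwise each entry is multiplied by $h^{2+r}/\max(1,\sqrt{mh})$, giving a number $U$, and is sent in one bit. The bit says whether a fresh shared standard Cauchy variable $Z$ lies between $0$ and $U$. It is decoded as
$$\hat U=\pi(1+Z^2)\operatorname{sign}(Z)\,1\{Z\text{ lies between }0\text{ and }U\}.\tag{4}$$

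The master keeps the cells reported by at least half of the machines holding their colour. On each kept cell, $\hat S$ is the Taylor polynomial whose coefficients are the decoded averages per observation. The set $\Omega$ is the part of $Q_1$ covered by kept cells. If $Kb<N$, set $\Omega=\emptyset$.

**Scheme II (used otherwise).** Machine $k$ scans its block in order and sends the observations with
$$\|X_i\|\le L,\qquad|Y_i-X_i^\top\tilde\beta_k|\le(3\sqrt pLA+1)\xi,\tag{5}$$
rounded to multiples of $1/n$, together with their positions. It stops at the end of the block or after sending $b$ observations, where $b\asymp B/\log n$ is the number that fit. Put
$$\varpi=2L(3\sqrt pLA+1)\xi,\qquad m''=\min\{m',\lceil\gamma_{t-1}b/\varpi\rceil\},\qquad\nu=\lceil Km''/2\rceil.$$
The master concatenates the scanned positions of the machines with $\|\tilde\beta_k-\tilde\beta_1\|_\infty\le2A\xi$. On $\Omega=Q_1$, the function $\hat S$ is the average of $\zeta_h$ over the first $\nu$ positions, with unsent observations contributing zero. If there are fewer than $\nu$ positions, set $\Omega=\emptyset$.

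**Algorithm 1**

1. If $m<m_0$, every machine sends one rounded observation. The master returns the estimator of Lemma A3 computed from them.
2. Otherwise, machine $k$ computes $\tilde\beta_k$ from block $0$ by Lemma A3.
3. For $t=1,\dots,R$:
   - The machines run Scheme I or II.
   - The master chooses $\hat\beta^{(t)}\in\Omega$ with $\|\hat S(\hat\beta^{(t)})\|\le\inf_\Omega\|\hat S\|+\xi_t$. If $\Omega=\emptyset$, it takes $\tilde\beta_1$.
   - All centres are replaced by $\hat\beta^{(t)}$.
4. Return $\hat\beta^{(R)}$.

All estimates in Algorithm 1 are clipped to $[-L,L]^p$ and rounded to $n^{-1}\mathbb Z^p$. Reporting derivatives on a grid near a local estimate follows Salehkaleybar et al. (2021). Unbiased one-bit coding is also a known device; see Luo (2005) and, for unbounded inputs, Jiang et al. (2026).

### 2.3. Theoretical analysis

Let $\mathcal P$ be the class of distributions satisfying the following conditions, with (C2) and (C3) required for almost every $x$.

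**(C1)** The observations are iid and $\|\beta_0\|_\infty\le L$.

**(C2)** We have $f(\cdot\mid x)\le L$. On $[-1/L,1/L]$, its first $\ell$ derivatives are bounded by $L$, and the $\ell$th is Hölder continuous with exponent $s-\ell$ and constant $L$.

**(C3)** For all $u$, $f(0\mid x)-f(u\mid x)\ge L^{-1}\min(u^2,1)$.

**(C4)** $E\{w(X)XX^\top\}\succeq L^{-1}I$.

For $s=3$, Condition (C2) corresponds to the smoothness condition of Ma and Xia (2025). Condition (C3) strengthens their assumption of a strict global mode by requiring curvature and separation. The known bound on $\beta_0$ is needed because messages are finite. We require no moments of $X$, no symmetry of the error and no smoothness in $x$. Write
$$J=-E\{w(X)f''(0\mid X)XX^\top\},\qquad D=E\{w(X)f(0\mid X)XX^\top\}.$$

**Proposition 2.1.** *Assume (C1)–(C4), $h\to0$ and $nh^5\to\infty$, and put $\eta=h^{s-1}+(nh^3)^{-1/2}$. Suppose $\|\hat\beta^{(0)}-\beta_0\|=O_p(a_n)$ with $a_n=O(h)$, where $\hat\beta^{(0)}$ may depend on all the data. Then the estimator of Section 2.1 satisfies*
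$$\hat\beta-\beta_0=J^{-1}S_{nh}(\beta_0)+O_p\Big\{\frac{\eta^2}h+\eta\Big(\frac{a_n}h\Big)^{s-1}\Big\},$$
*where $S_{nh}(\beta_0)=O_p(\eta)$. The same holds if the coefficients in (1) are perturbed by $O(1/n)$.*

**Remark 2.1.** For $s=3$ and $h=n^{-1/7}$, the remainder is $O_p(n^{-3/7}+a_n^2)$, whereas the remainder of Ma and Xia contains $a_n$ itself. The argument is of the smoothed Newton type used by Chen et al. (2022). The harder question is what can be done without an initial estimator of accuracy $O(h)$.

Our main result answers this question. Let $\mathcal E_R(B)$ be the infimum of the radii $r$ for which some $(R,B)$-protocol satisfies $\sup_{\mathcal P}P(\|\hat\beta-\beta_0\|>r)\le1/4$.

**Proposition 2.2.** *Fix $p\ge1$, $s>2$, $R\ge1$ and $L\ge L_0(p,s)$, where $L_0$ is sufficiently large. There is $C_0=C_0(p,s,L)\ge1$ such that the following hold whenever $n=Km\ge3$ and $B\ge C_0\log n$. The positive constants $c,C$ do not depend on $K,m,B$.*

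*(i) For every $\gamma\in(0,1)$, Algorithm 1 is an $(R,B)$-protocol with*
$$\sup_{\mathcal P}P\{\|\hat\beta^{(R)}-\beta_0\|>C\xi_R(B)\}\le\gamma.$$

*(ii) We have $\mathcal E_R(B)\ge c\,\xi_R(B\log^2n)\ge c\,\xi_R(B)/(\log n)^C$.*

*(iii) Fix $\kappa>0$. Suppose that for each $1\le t\le R$, either $h_t=h_*$, or $\Gamma_t\le1/\log n$, or $\Gamma_t\ge n^\kappa$. Then*
$$c\,\xi_R(B)\le\mathcal E_R(B)\le C\xi_R(B).$$
*If $m\asymp n^\alpha$ and $B\asymp n^{\alpha'}\log n$, the supposition holds for some $\kappa$ and all large $n$, unless $(\alpha,\alpha')$ lies on one of finitely many lines.*

By (ii), no budget improves on the pooled rate $\xi_*$. The next result describes when that rate is attained. Put
$$B_1=(K/m^{s-2})^{p/q},\qquad B_2=m^{(s+2)/q}\log n,\qquad B_*=\min(B_1,B_2).$$

**Corollary 2.3.** *Under the conditions of Proposition 2.2, the following hold as $n\to\infty$.*

*(i) If $B_*=O(B)$, then $\mathcal E_1(B)\asymp\xi_*$. If $B\log^2n=o(B_*)$, then $\mathcal E_1(B)/\xi_*\to\infty$. When $B_1/B_2\notin[n^{-\kappa},n^\kappa]$ for a fixed $\kappa>0$, the latter conclusion needs only $B=o(B_*)$.*

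*(ii) If $(s-1)^R\ge(2s^2+1)/(2s+1)$, then $\mathcal E_R(B)\asymp\xi_*$ for all $K$ and $m$. In particular, two rounds of $O(\log n)$ bits suffice when $s\ge5/2$.*

*(iii) Let $s<5/2$, let $p$ be sufficiently large given $s$, let $m\asymp n^{q/(2s^2+1)}$, and let $B$ be at most a power of $\log n$. Then $\mathcal E_2(B)\ge n^c\xi_*$ for some $c>0$ and all large $n$.*

*(iv) If $s>5/2$, then for any $K$ and $m$ there is a two-round protocol with $O(\log n)$ bits per message such that, with $h=h_*$,*
$$\hat\beta-\beta_0=J^{-1}S_{nh}(\beta_0)+o_p(\xi_*),$$
$$\sqrt{nh^3}\,\{\hat\beta-\beta_0-J^{-1}ES_{nh}(\beta_0)\}\xrightarrow{d}N\big(0,\|\mathcal K'\|_2^2\,J^{-1}DJ^{-1}\big).$$

**Remark 2.2.** Part (iv) needs no initial estimator, and its leading term is the full-sample score. Part (iii) shows that the threshold $5/2$ cannot be lowered in a statement valid for all $p$. We do not treat growing dimension, adaptation to $s$ and $L$, or messages shorter than $C_0\log n$. A logarithmic gap also remains in the transition range excluded from Proposition 2.2(iii).

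## 3. Examples

Both examples take $s=3$ and are calculated from (2).

**Example 3.1.** Let $m\asymp n^\alpha$ and $B=\lceil C_0\log n\rceil$. Up to logarithmic factors, the one-round minimax error is $n^{-e}$, where
$$e=\min\Big\{\frac27,\ \max\Big[\frac{2(7+2p\alpha)}{7(7+p)},\ \frac{2(7-5\alpha)}{49}\Big]\Big\}.$$
Table 1 shows that intermediate local sample sizes are the hardest. Small machines can send their relevant observations, and large machines can locate the mode well enough on their own.

**Table 1.** Error exponents in Example 3.1.

| $\alpha$ | 0 | 0.1 | 0.2 | 0.3 | 0.4 | 0.5 |
|---|---|---|---|---|---|---|
| One machine | 0 | 0.029 | 0.057 | 0.086 | 0.114 | 0.143 |
| One round, $p=2$ | 0.286 | 0.265 | 0.248 | 0.260 | 0.273 | 0.286 |
| One round, $p=10$ | 0.286 | 0.265 | 0.245 | 0.224 | 0.252 | 0.286 |
| Two rounds | 0.286 | 0.286 | 0.286 | 0.286 | 0.286 | 0.286 |

**Example 3.2.** Let $K=m^2$. The message length necessary and sufficient for the rate $n^{-2/7}$ in one round has order $m^{p/7}$ if $p\le4$, and $m^{5/7}\log n$ if $p\ge6$. In two rounds, $O(\log n)$ bits suffice.

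## Appendix. Proofs

Write $|\cdot|_a$ for the $L^a$ norm of a random variable, and let
$$S(\beta)=E\{w(X)Xf'(X^\top(\beta-\beta_0)\mid X)\}.$$
We use Rosenthal's inequality: for independent centred $V_i$ and $a\ge2$,
$$\Big|\sum V_i\Big|_a\le C_a\Big\{\Big(\sum EV_i^2\Big)^{1/2}+\Big(\sum E|V_i|^a\Big)^{1/a}\Big\}.$$

**Lemma A1.** *There is a constant $\rho\in(0,1/L]$ such that the following hold uniformly over $\mathcal P$ for $h\le\rho/\sqrt p$. In (i) and (ii), all points lie within $2\rho$ of $\beta_0$.*

*(i) $S(\beta_0)=0$ and $\nabla S\preceq-L^{-2}I$. Hence $\|S(\beta)\|\ge L^{-2}\|\beta-\beta_0\|$.*

*(ii) The derivatives of $S$ and $E\zeta_h$ of order $r<\ell$ are bounded by $C$ and differ by at most $Ch^{s-1-r}$. The Taylor polynomials of degree $\ell-1$ of both functions at $z$ have error at most $C\|\beta-z\|^{s-1}$.*

*(iii) If $\nu h\ge1$, then for each cell $I$ and $r\le\ell$,*
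$$\Big|\sup_I\|\nabla^r(S_{\nu h}-E\zeta_h)\|\Big|_{p+1}\le Ch^{-r}(\nu h^3)^{-1/2}.$$

**Proof.** Condition (C3) gives $f'(0\mid x)=0$ and $f''(0\mid x)\le-2/L$. By (C2), $f''\le-1/L$ on a fixed neighbourhood of zero. Part (i) now follows from (C4).

With $\mathcal K_h=h^{-1}\mathcal K(\cdot/h)$, we have
$$E\zeta_h(\beta)=E\{w(X)X(\mathcal K_h*f)'(X^\top(\beta-\beta_0)\mid X)\}.$$
A smooth cutoff splits $f$ into a globally $s$-Hölder function and a bounded function vanishing on $[-1/(2L),1/(2L)]$. Since $\mathcal K$ is Schwartz, the second part contributes $O(h^s)$ to the derivatives of $\mathcal K_h*f$ up to order $\ell+1$ on $[-1/(4L),1/(4L)]$. For the first part, convolution increases the Hölder norm by at most a constant factor, and Taylor's formula with the vanishing moments gives the bias bound. This proves (ii).

As $f\le L$, we have $E\|\nabla^r\zeta_h\|^a\le Ch^{1-a(2+r)}$. Rosenthal's inequality gives the bound in (iii) at each fixed point, for $r\le\ell+1$. To pass to the supremum, take expectations in the rescaled Morrey inequality
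$$\sup_I\|G\|^{p+1}\le Ch^{-p}\int_I\big(\|G\|^{p+1}+h^{p+1}\|\nabla G\|^{p+1}\big).\qquad■$$

**Proof of Proposition 2.1.** Note that $\eta=o(h)$. It suffices to work on the event $\|\hat\beta^{(0)}-\beta_0\|\le Ah$ for an arbitrary fixed $A\ge1$. The ball $\mathcal B$ of radius $4Ah$ about $\beta_0$ meets a bounded number of cells, so Lemma A1(iii) applies uniformly on it.

Apply Taylor's formula separately to $E\zeta_h$ and to $S_{nh}-E\zeta_h$. Since $\ell\ge s-1$,
$$T_{nh}(\beta_0)-S_{nh}(\beta_0)=O_p\{a_n^{s-1}+(a_n/h)^\ell(nh^3)^{-1/2}\}=O_p\{\eta(a_n/h)^{s-1}\}.\tag{A1}$$
Lemma A1 also gives $S_{nh}(\beta_0)=O_p(\eta)$. Comparing the coefficients in (1) with those of $S$ yields
$$\sup_{\mathcal B}\|\nabla T_{nh}-\nabla S\|=O_p(\eta/h+h^{s-2})=O_p(\eta/h).$$
Moreover, $\|\nabla S(\beta)+J\|\le C\|\beta-\beta_0\|^{\min(s-2,1)}$.

With probability tending to one, $\beta\mapsto\beta+J^{-1}T_{nh}(\beta)$ is therefore a $1/2$-contraction of $\mathcal B$ into itself. Its fixed point is the only zero of $T_{nh}$ in $\mathcal B$ and lies within $O_p(\eta)$ of $\beta_0$. Every other zero is at least $3Ah$ from $\hat\beta^{(0)}$, so the fixed point is $\hat\beta$.

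Because $\eta^{\min(s-2,1)}=O(\eta/h)$, integrating along the segment from $\beta_0$ to $\hat\beta$ gives
$$0=T_{nh}(\beta_0)-\{J+O_p(\eta/h)\}(\hat\beta-\beta_0).$$
Together with (A1), this is the expansion. Perturbing the coefficients changes $T_{nh}$ and $\nabla T_{nh}$ on $\mathcal B$ by $O(1/n)=O(\eta^2/h)$. ■

Two further lemmas are needed for the upper bound.

**Lemma A2.** *Let $h\le\rho/\sqrt p$, and let $\Omega$ be a nonrandom set that contains $\beta_0$ and lies within $\rho$ of it. Suppose that, for some $F\ge1$ and every cell $I$ meeting $\Omega$,*
$$\Big|\sup_{I\cap\Omega}\|\hat S-S\|\Big|_{p+1}\le Fh^{s-1}.\tag{A2}$$
*If $\hat\beta\in\Omega$ and $\|\hat S(\hat\beta)\|\le\inf_\Omega\|\hat S\|+h^{s-1}$, then $P(\|\hat\beta-\beta_0\|>uh^{s-1})\le CF^{p+1}/u$ for all $u>0$.*

**Proof.** Put $e(\beta)=\|\hat S(\beta)-S(\beta)\|$ and $\eta=h^{s-1}\le h$. By Lemma A1(i),
$$L^{-2}\|\hat\beta-\beta_0\|\le e(\hat\beta)+e(\beta_0)+\eta.$$
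We may assume $u\ge4L^2$. The event $e(\beta_0)>u\eta/(4L^2)$ has probability at most $CF/u$. Outside it, $\|\hat\beta-\beta_0\|>u\eta$ forces $e(\hat\beta)\ge\|\hat\beta-\beta_0\|/(2L^2)$.

Index the cells by $v\in\mathbb Z^p$, with $v=0$ for the cell of $\beta_0$. Then for some $v$, the supremum of $e$ on cell $v$ is at least $c\eta\max(u,\|v\|_\infty-1)$. By Markov's inequality, this has probability at most
$$CF^{p+1}\sum_v\max(u,\|v\|_\infty-1)^{-p-1}\le CF^{p+1}/u.\qquad■$$

Rounding observations to precision $1/n$, with $w$ evaluated before rounding, changes $\zeta_h$ by at most $C/(nh^3)$ for bounded $\beta$. For $h\ge h_*$ this is at most $Ch^{s-1}$, so it affects (A2) only through $F$.

**Lemma A3.** *From $\nu\le n$ observations, each encoded in $C\log n$ bits, one can compute $\tilde\beta$ with $P(\|\tilde\beta-\beta_0\|>u\nu^{-(s-1)/q})\le C/u$ for all $u>0$, uniformly over $\mathcal P$.*

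**Proof.** For bounded $\nu$, take $\tilde\beta=0$. Otherwise, for a small constant $g$, consider
$$Q(\beta)=E\{w(X)g^{-1}(1-|Y-X^\top\beta|/g)_+\},\qquad\bar Q=E\{w(X)f(0\mid X)\}.$$
By (C2), $\bar Q-Q(\beta)\le Cg$ when $\|\beta-\beta_0\|\le g$. By (C3) and (C4), when $\|\beta-\beta_0\|\ge\rho/2$,
$$\bar Q-Q(\beta)\ge L^{-1}E\big[w(X)\min\{(X^\top(\beta-\beta_0))^2,1\}\big]-2g\ge\frac{\rho^2}{4L^2}-2g.$$
Fix $g$ so that these bounds are separated. Using half of the sample, maximize the empirical version of $Q$ over a finite $g$-net of $[-L,L]^p$. By Hoeffding's inequality, the maximizer is within $\rho/2$ of $\beta_0$ except with probability $Ce^{-c\nu}$. Rounding changes the criterion by only $O(1/n)$.

Let $\Omega$ be the ball of radius $\rho/2$ about the maximizer. Apply Lemmas A1 and A2 to the score of the other half of the sample, with $h=\nu^{-1/q}$ and a compactly supported kernel, and clip the result. The failure probability is at most $C/u+Ce^{-c\nu}$. After clipping, only $u\le C\nu^{(s-1)/q}$ matters, so the second term is absorbed.

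Observations with $w(X)=0$, or with $|Y|$ above a constant, enter neither criterion. They are encoded by a null symbol. ■

**Proof of Proposition 2.2(i).** Each rounded number is bounded by $Cn^2$, so the messages fit when $C_0$ is large. Clipping and rounding an estimate add at most $C/n$ to its error. If $m<m_0$, Lemma A3 with $\nu=K\ge n/m_0$ gives error $C\xi_*\le C\xi_R$.

Now let $m\ge m_0$. We prove by induction that after round $t$,
$$P(\|\tilde\beta_k-\beta_0\|_\infty>A_t\xi_t)\le\gamma_t\quad\text{for every }k.\tag{A3}$$
Lemma A3 provides $A_0$. In the inductive step, constants may depend on $A=A_{t-1}$, $\gamma$ and $R$, but not on $m_0$. We finally take $m_0$ so large that $\sqrt p\,h_0\le\rho$, that $2\sqrt pA_t\xi_0\le\rho$ for all $t$, and that the sample sizes $\nu\ge ch^{-q}$ below satisfy $\nu h\ge1$.

Call machine $k$ *good* if $\beta_0\in Q_k$. Block $t$ and the Cauchy variables of round $t$ are independent of the centres. Write $\omega=\omega(h,\xi)$, so that $n\omega=h^{-q}$.

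*Scheme I.* Here $b/N\ge c\omega$. If $Kb<N$, then $(h_0/h)^q=K\omega\le C$. Hence $\xi\le\xi_0\le C\xi_t$, and $\tilde\beta_1$ is already accurate enough.

Suppose $Kb\ge N$. By Markov's inequality, with probability at least $1-3\gamma_{t-1}$, machine 1 is good and so are at least half of the machines holding the colour of the cell of $\beta_0$. Condition on centres with this property. Then $\Omega$ is as in Lemma A2, and each kept cell is reported by $K'\ge Kb/(4N)$ machines, with $K'm'\ge ch^{-q}$.

We claim that the decoded coefficient $\hat G_r$ at the centre $z$ of a cell meeting $\Omega$ satisfies
$$\big|\,\|\hat G_r-\nabla^rE\zeta_h(z)\|\,\big|_{p+1}\le Ch^{s-1-r}.\tag{A4}$$
For $h>\xi$ this follows from Lemma A1(iii).

Let $h\le\xi$, and put $\sigma=\max(1,\sqrt{mh})$ and $v=\min(1,mh)$. An entry $U$ is a sum of $m'$ iid terms, each bounded by $C/\sigma$ and nonzero with probability at most $Ch$. Since $\|z-\beta_0\|\le C\xi$, Lemma A1 gives
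$$|EU|\le Cmh^2\xi/\sigma\le C\sqrt{m\xi^5}\le C.$$
The last step uses $\xi\le m^{-(s-1)/q}\le m^{-1/5}$.

It follows that $E|U|^a\le C_av$ for every integer $a\ge1$. For $mh\ge1$ this is Rosenthal's inequality. For $mh<1$, bound $|U|$ by a multiple of a binomial variable with mean $O(mh)$.

From (4), $E(\hat U\mid U)=U$ and
$$E(|\hat U|^a\mid U)=\int_0^{|U|}\{\pi(1+u^2)\}^{a-1}du\le C(|U|+|U|^{2a-1}).$$
Thus $E|\hat U|^a\le C_av$. As $K'v\ge1$, Rosenthal's inequality bounds the $L^{p+1}$ norm of the centred sum over the $K'$ machines by $C\sqrt{K'v}$. Multiplying by $\sigma/(K'm'h^{2+r})$ and using $\sigma^2v=mh$ gives $Ch^{-r}(K'mh^3)^{-1/2}$. This proves (A4).

Lemma A1(ii) and (A4) imply (A2). For $A_t$ large, Lemma A2 then gives a total failure probability of at most $4\gamma_{t-1}$.

*Scheme II.* Here $\omega=\min\{1,B/(m\xi\log n)\}$, so $\nu\ge cn\omega=ch^{-q}$. Given the centres, an observation satisfies (5) with probability at most $\varpi$. A machine therefore scans fewer than $m''$ observations with probability at most $(m''-1)\varpi/b\le\gamma_{t-1}$.

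By Markov's inequality, with probability at least $1-5\gamma_{t-1}$, machine 1 is good and at least half of the machines are good and scan at least $m''$ observations. The master then has at least $\nu$ positions.

Condition on the centres, with machine 1 good, and extend the concatenated list of scanned observations by independent copies. Each decision to move to the next machine depends only on observations already scanned, so the extended list is iid.

An unsent observation has $\zeta_h=0$ on $Q_1$. Indeed, $\|\beta-\tilde\beta_k\|_\infty\le3A\xi$ there, $h\le\xi$, and $\mathcal K$ is supported in $[-1,1]$. Whenever the master has $\nu$ positions, $\hat S$ therefore equals the score of the first $\nu$ terms of the extended list, up to rounding. Lemmas A1 and A2 apply to this score. For $A_t$ large, the total failure probability is at most $6\gamma_{t-1}=\gamma_t$, which proves (A3). ■

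For the lower bound we hide a perturbation at an unknown location, as in Shamir (2014), and repeat this at $R$ scales. The induction is a form of round elimination (Miltersen et al., 1998). The next lemma combines the sub-Gaussian argument of Barnes et al. (2020) with self-normalization in the manner of Bercu and Touati (2008).

**Lemma A4.** *Let $\Phi=\sum_{i=1}^m\Delta_i$ be a sum of martingale differences in $\mathbb R^N$, with $\|\Delta_i\|^2\le d$ and $\sum_iE_{i-1}\Delta_i\Delta_i^\top\preceq\sigma^2I$. Put $\Lambda=\log(e+d/\sigma^2)$. For any partition $\mathcal A$ into at most $2^b$ events, $b\ge1$,*
$$E\|E(\Phi\mid\mathcal A)\|^2\le Cb\{\sigma^2+d\Lambda^{-2}\log(2mN\Lambda)\}.$$

**Proof.** We use Theorem 2.3 of Tropp (2011). Let $M_i$ be adapted and $V_i$ predictable symmetric $N\times N$ matrices, with $\log E_{i-1}e^{\lambda M_i}\preceq g(\lambda)V_i$ for $\lambda>0$, where $g\ge0$, and with $\sum V_i\preceq vI$. Then
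$$P\Big\{\lambda_{\max}\Big(\sum M_i\Big)\ge z\Big\}\le Ne^{-\lambda z+g(\lambda)v}.$$
Take $M_i=\Delta_i\Delta_i^\top/d$, $V_i=E_{i-1}M_i$ and $g(\lambda)=e^\lambda-1$, which is allowed because $0\preceq M_i\preceq I$. Let $G=\sum\Delta_i\Delta_i^\top$. With $\lambda=\Lambda$, the event
$$\mathcal G=\{\|G\|\le g_0\},\qquad g_0=\Lambda^{-1}\{e^\Lambda\sigma^2+d\log(Nm^2\Lambda^2)\},$$
fails with probability at most $(m\Lambda)^{-2}$. Hence $E\|\Phi\|^21_{\mathcal G^c}\le d/\Lambda^2$.

For all real $y$,
$$e^{y-y^2/\Lambda}\le1+y+e^{\Lambda/4}y^2.$$
For $y\le1$ use $e^y\le1+y+y^2$, and for $y>1$ use $y-y^2/\Lambda\le\Lambda/4$. Applying this successively to $y=u^\top\Delta_i$ gives
$$E\exp(u^\top\Phi-u^\top Gu/\Lambda)\le\exp(e^{\Lambda/4}\sigma^2\|u\|^2).$$
Thus $\Phi'=\Phi1_{\mathcal G}$ satisfies $Ee^{u^\top\Phi'}\le2e^{V\|u\|^2}$, where $V=g_0/\Lambda+e^{\Lambda/4}\sigma^2$.

For $H\in\mathcal A$, Jensen's inequality with $u=E(\Phi'\mid H)/(2V)$ gives $\|E(\Phi'\mid H)\|^2\le4V\log\{2/P(H)\}$. The average over $H$ is at most $4V(b+1)\log2$. Finally, $e^{\Lambda/4}\le Ce^\Lambda/\Lambda^2$ and $e^\Lambda\sigma^2=e\sigma^2+d$, so $V$ has the required order. ■

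**Proof of Proposition 2.2(ii) and (iii).** With $\Gamma=(\xi/h)^p/(m\xi)$, define
$$\bar\omega(h,\xi)=\min\Big\{1,\ B\frac{h^p}{\xi^p}\Big(1+\frac{\Gamma\log n}{\log^2(e+\Gamma)}\Big)\Big\}.$$
Consider any sequence $m^{-1/q}=h_0\ge\dots\ge h_R\ge h_*$, with $\xi_t=h_t^{s-1}$, such that
$$nh_t^q\,\bar\omega(h_t,\xi_{t-1})\le F,\qquad1\le t\le R.\tag{A5}$$
In Steps 1–4 we show that $\mathcal E_R(B)\ge c\xi_R$, with $c$ depending only on $p,s,R,F$. We use small constants $\epsilon_0,\dots,\epsilon_R$, chosen in that order. The constants $C$ do not depend on them.

*Step 1: the family of distributions.* Let $X=(1,X'^\top)^\top$, where $X'$ has a smooth density supported in the unit ball of $\mathbb R^{p-1}$. For $p=1$, let $X=1$. Let $f_0$ be a smooth, compactly supported, even density that is nonincreasing in $|y|$ and equals $1-y^2/2$ on $[-1/4,1/4]$.

Choose a smooth $\psi$ supported in $[-1/8,1/8]$, with $\psi(u)=u$ for $|u|\le1/16$ and $\int u^j\psi(u)\,du=0$ for $0\le j<p$. The moments can be adjusted on $(1/16,1/8)$.

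For $\|\theta_t\|_\infty\le\epsilon_t\xi_t$, put $\bar\theta_t=\theta_0+\dots+\theta_t$ and $\bar\theta_{-1}=0$. Let $Y$ have conditional density
$$f_\theta(y\mid x)=f_0(y)+\sum_{t=0}^R(x^\top\theta_t)\,h_t\,\psi\Big(\frac{y-x^\top\bar\theta_{t-1}}{h_t}\Big).\tag{A6}$$
The $t$th summand integrates to zero and has $s$-Hölder norm at most $C\epsilon_t$. If $\sum\epsilon_t$ is small, all summands are supported in $[-3/16,3/16]$, and $f_\theta''\le-1/2$ on $[-1/4,1/4]$.

Since $\xi_l\le h_t$ for $l\ge t$, we also have $|x^\top(\bar\theta_R-\bar\theta_{t-1})|\le h_t/16$. Therefore
$$f_\theta'(x^\top\bar\theta_R\mid x)=-x^\top\bar\theta_R+\sum_tx^\top\theta_t=0.$$
Strong concavity on $[-1/4,1/4]$ and monotonicity outside give (C3). So (A6) belongs to $\mathcal P$ for $L\ge L_0(p,s)$, with $\beta_0=\bar\theta_R$.

Let $\mu$ be the law under which $Y$ is uniform on $[-1/4,1/4]$ and independent of $X$. Let $g_t$ be $2(R+1)$ times the $t$th summand in (A6). For small $\epsilon_t$,
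$$E_\mu g_t=0,\qquad|g_t|\le C\epsilon_th_t^s\le\tfrac12,\qquad mE_\mu g_t^2\le C\epsilon_t^2mh_t^q\le1.\tag{A7}$$
The law (A6) is a mixture of the laws $(1+g_t)\mu$, each with weight $1/\{4(R+1)\}$, and of a law that does not depend on $\theta$.

Give each machine an independent sample of size $m$ from each $(1+g_t)\mu$, called *layer $t$*. It can simulate its original data from these layers, so it suffices to prove the bound for the enlarged data. For $-1\le t\le R$, let $P_t$ be the law of one machine's enlarged data when $\theta_{t+1},\dots,\theta_R$ are replaced by zero. These laws are mutually absolutely continuous.

Draw $\theta_0,\dots,\theta_{R-1}$ independently, with $\theta_{t-1}$ uniform on
$$\Theta_{t-1}=h_t\mathbb Z^p\cap[-\epsilon_{t-1}\xi_{t-1},\epsilon_{t-1}\xi_{t-1}]^p,$$
and fix $\theta_R=(\epsilon_R\xi_R,0,\dots,0)^\top$.

*Step 2: the information in one machine's messages.* Fix $t\ge1$ and all $\theta_l$ except $\vartheta=\theta_{t-1}$. Let $\mathcal A$ be a partition of the enlarged sample space into at most $2^{RB}$ sets, not depending on $\vartheta$. We claim that
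$$E_\vartheta\sum_{H\in\mathcal A}\frac{\{P_t(H)-P_{t-1}(H)\}^2}{P_{t-1}(H)}\le C\epsilon_t^2\epsilon_{t-1}^{-p}\,mh_t^q\,\bar\omega(h_t,\xi_{t-1}),\tag{A8}$$
where $0/0=0$. Write $h=h_t$, $\xi=\xi_{t-1}$ and $\delta=\epsilon_th^s$, and write $g_\vartheta$ for $g_t$.

The sum is at most $(1+E_\mu g_\vartheta^2)^m-1\le Cm\delta^2h$, which settles the case $\bar\omega=1$. So assume $\bar\omega<1$. Then $h<\xi$, and $N=|\Theta_{t-1}|$ satisfies
$$(\epsilon_{t-1}\xi/h)^p\le N\le(3\xi/h)^p.$$

We first show that the vector $\mathbf g=(g_\vartheta)_{\vartheta\in\Theta_{t-1}}$ satisfies
$$\|\mathbf g\|^2\le C\delta^2(\xi/h)^{p-1},\qquad E_\mu\mathbf g\mathbf g^\top\preceq C\delta^2h\,I.\tag{A9}$$
Given $(x,y)$ and the last $p-1$ coordinates of $\vartheta$, at most one value of the first coordinate has $g_\vartheta(x,y)\ne0$. This gives the first bound.

The second bound is a near-orthogonality property of ridge functions (compare Candès, 1999). Put $(\vartheta-\vartheta')/h=(v_1,v')\in\mathbb Z\times\mathbb Z^{p-1}$ and $\Psi(u)=\int\psi(z)\psi(z+u)\,dz$. Then
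$$E_\mu g_\vartheta g_{\vartheta'}=8(R+1)^2h^3E\{(X^\top\theta_t)^2\Psi(v_1+X'^\top v')\},$$
which vanishes unless $|v_1|\le1+\|v'\|$. By the vanishing moments, the Fourier transform of $\Psi$ is bounded by $C|\lambda|^{2p}$. Since the density of $X'$ is smooth,
$$\big|E\{(X^\top\theta_t)^2e^{\mathrm i\lambda X'^\top v'}\}\big|\le C\|\theta_t\|^2(1+|\lambda|\|v'\|)^{-2p-2}.$$
Fourier inversion gives $|E_\mu g_\vartheta g_{\vartheta'}|\le C\delta^2h(1+\|v'\|)^{-2p-1}$ for $v'\ne0$, and this bound is immediate for $v'=0$. Every absolute row sum of the Gram matrix is thus at most $C\delta^2h$, proving (A9).

Let $V=(V_1,\dots,V_m)$ denote layer $t$, which has law $\mu^m$ under $P_{t-1}$. Put $M_{\vartheta,i}=\prod_{j\le i}\{1+g_\vartheta(V_j)\}$, and let $\varsigma_\vartheta$ be the first $i$ with $M_{\vartheta,i}\ge2$.

The vector $\Phi=(M_{\vartheta,m\wedge\varsigma_\vartheta}-1)_\vartheta$ is a sum of martingale differences. Each difference is $\mathbf g(V_i)$ multiplied by a predictable diagonal matrix of norm at most 2. By (A9), Lemma A4 applies with $\sigma^2=Cm\delta^2h$ and $d=C\delta^2(\xi/h)^{p-1}$, so that $d/\sigma^2=\Gamma$.

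To remove the stopping, we use Freedman's (1975) inequality. A martingale started at zero, with increments at most $a$ and predictable variation at most $v$, reaches 1 with probability at most $\exp\{-1/(2v+2a/3)\}$. Here $a=C\delta\le Ch/\xi$ and $v=Cm\delta^2h\le C(h/h_0)^q\le Ch/\xi$. Hence $\mu^m(\varsigma_\vartheta\le m)\le e^{-c\xi/h}$.

Since the martingale is at most 3 when it is stopped, (A7) gives
$$E(M_{\vartheta,m}-M_{\vartheta,m\wedge\varsigma_\vartheta})^2\le Cm\delta^2h\,e^{-c\xi/h}\le Cm\delta^2h\,(h/\xi)^p.$$
Also $\log(2mN\Lambda)\le C\log n$. For any partition $\mathcal A'$ of the space of $V$ into at most $2^{RB}$ sets, we conclude that
$$\frac1N\sum_\vartheta E_{\mu^m}\big[\{E_{\mu^m}(M_{\vartheta,m}-1\mid\mathcal A')\}^2\big]\le C\epsilon_{t-1}^{-p}\,m\delta^2h\,\bar\omega(h,\xi).\tag{A10}$$

It remains to account for the other layers $W$. They are independent of $V$ and have the same law under $P_t$ and $P_{t-1}$. That law depends on $\vartheta$. Its density $r_\vartheta$ with respect to the law under $P_{t-2}$ is $\prod(1+g_{t-1})\le\exp(\sum g_{t-1})$, taken over layer $t-1$.

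The last expression is convex in $\vartheta$, so its maximum over the cube is attained at one of the $2^p$ vertices. By (A7),
$$E_{P_{t-2}}\max_\vartheta r_\vartheta(W)\le2^pe.$$
Let $\chi_\vartheta(W)$ be the summand in (A10) when $\mathcal A'$ is the section of $\mathcal A$ at $W$. By the Cauchy–Schwarz inequality, the left side of (A8) is at most
$$\frac1N\sum_\vartheta E_{P_{t-2}}\{r_\vartheta(W)\chi_\vartheta(W)\}\le2^pe\,\sup_W\frac1N\sum_\vartheta\chi_\vartheta(W).$$
Now (A10) proves (A8).

*Step 3: eliminating one round.* We shall bound an average error probability, so we may fix all randomness of the protocol and of the simulation. Let $\Pi_j$ be the transcript of the first $j$ rounds.

As usual in communication complexity (see Braverman et al., 2016), the event $\Pi_j=\pi$ is a product $\prod_kH_k(\pi)$. Here $H_k(\pi)$ consists of the data for which machine $k$ sends its messages in $\pi$ when shown the earlier rounds of $\pi$. For transcripts of positive probability, define
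$$r_{tk}(\pi)=\frac{P_t(H_k(\pi))}{P_{t-1}(H_k(\pi))},\qquad T_t(\pi)^2=\Big\{\sum_k(r_{tk}-1)\Big\}^2+\sum_k(r_{tk}-1)^2.$$
Put $\tau=1/(12R)$. Call $\pi$ *$t$-regular* if $T_t\le\tau$ at the end of each of its rounds. The empty transcript is regular. Since $x-x^2\le\log(1+x)\le x$ for $|x|\le1/2$, a $t$-regular transcript satisfies
$$\prod_kr_{tk}\ge1-2\tau,\qquad\prod_{l\ne k}r_{tl}\le2\quad\text{for every }k.\tag{A11}$$

Let $\bar P_t$ denote the joint law of the prior and of data drawn from $P_t^{\otimes K}$. For $1\le i\le t$, set
$$\chi_{ki}=E_{\bar P_{t-1}}\big[1\{\Pi_{i-1}\text{ is }(t-1)\text{-regular}\}\,\{r_{tk}(\Pi_i)-1\}^2\big].$$
The set $H_k(\Pi_i)$ depends only on $\pi=\Pi_{i-1}$ and on the round-$i$ message $z$ of machine $k$. Write it as $H_k(\pi,z)$. Summing out the other messages of round $i$ and using (A11) at level $t-1$, we get
$$\chi_{ki}\le2E_\theta\sum_{\pi,z}\ \prod_{l\ne k}P_{t-2}(H_l(\pi))\ \frac{\{P_t(H_k(\pi,z))-P_{t-1}(H_k(\pi,z))\}^2}{P_{t-1}(H_k(\pi,z))}.$$
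Write the product as an integral over the data of the other machines. Their law $P_{t-2}^{\otimes(K-1)}$ does not involve $\theta_{t-1}$.

Once those data are fixed, the sets $H_k(\pi,z)$ that remain in the sum are the level sets of the first $i$ messages of machine $k$. They form a partition into at most $2^{RB}$ sets that does not depend on $\theta$. By (A8) and (A5),
$$\sum_k\chi_{ki}\le CF\epsilon_t^2\epsilon_{t-1}^{-p}.\tag{A12}$$

Let $j_0$ be the first $j\le t-1$ at which $\Pi_j$ is not $(t-1)$-regular, and let $j_0=t$ if there is none. For fixed $\theta$ and $j\le t$, the values of $\Pi_{j\wedge j_0}$ partition the data space into product sets.

Evaluate $r_{tk}$ at this stopped transcript. Under $P_{t-1}^{\otimes K}$, both $r_{tk}$ and $r_{tk}r_{tl}$, $k\ne l$, have mean one. Indeed, each mean is the total mass of the product law in which one or two factors are replaced by $P_t$. The variables $r_{tk}-1$ are therefore orthogonal.

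On the event $j\wedge j_0=i$, the transcript $\Pi_{i-1}$ is $(t-1)$-regular. By (A12),
$$E_{\bar P_{t-1}}T_t(\Pi_{j\wedge j_0})^2\le2\sum_{i\le j}\sum_k\chi_{ki}\le CF\epsilon_t^2\epsilon_{t-1}^{-p}.$$
Choose $\epsilon_t$ small enough given $\epsilon_{t-1}$. Markov's inequality and a union bound over $j\le t$ then give
$$\bar P_{t-1}\{\Pi_{t-1}\text{ is }(t-1)\text{-regular and }\Pi_t\text{ is not }t\text{-regular}\}\le\tau.\tag{A13}$$

*Step 4: the testing bound.* Let $\lambda_t$ and $\lambda_t'$ be the probabilities that $\Pi_t$ is $t$-regular under $\bar P_t$ and $\bar P_{t-1}$, respectively. Then $\lambda_0=1$. By (A13), $\lambda_t'\ge\lambda_{t-1}-\tau$, and by (A11), $\lambda_t\ge(1-2\tau)\lambda_t'$. Hence
$$E_\theta\sum_\pi\min\{P_R^{\otimes K}(\Pi_R=\pi),P_{R-1}^{\otimes K}(\Pi_R=\pi)\}\ge(1-2\tau)\lambda_R'\ge1-3R\tau=\frac34.$$
For each $\theta$, the coefficients under $P_R$ and $P_{R-1}$ are $\epsilon_R\xi_R$ apart. The two probabilities of an error exceeding $\epsilon_R\xi_R/3$ thus sum to at least $3/4$ on average over $\theta$. This remains true after averaging over the randomness we fixed. Some member of $\mathcal P$ therefore has error probability at least $3/8$, and $\mathcal E_R(B)\ge\epsilon_R\xi_R/3$.

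*Step 5: choice of the sequence.* We have
$$\omega(h,\xi)=\min\{1,B(h/\xi)^p\max(1,\Gamma/\log n)\}.$$
Thus $\bar\omega$ at budget $B$ is at most twice $\omega$ at budget $B\log^2n$. The sequence (2) for the larger budget satisfies (A5) with $F=2$. This gives the first inequality in (ii), and the second follows from (2) by induction.

For (iii), use the sequence (2) for budget $B$. If $h_t=h_*$, then (A5) holds with $F=1$. If $\Gamma_t\le1/\log n$, then $\bar\omega\le2\omega$. If $\Gamma_t\ge n^\kappa$, then $\bar\omega\le(1+\kappa^{-2})\omega$. The matching upper bound is part (i).

Finally, consider polynomial scalings and ignore logarithmic factors. If $h_t>h_*$, induction in (2) gives $\xi_{t-1}=m^u(nB)^{-v}$, where $(u,v)$ ranges over a finite set with $v\ge0$ and $u\le v$. On either branch of the minimum in (2), $\Gamma_t$ is a fixed positive power of
$$(nB)^{1-va}\,m^{ua-1-q/p},\qquad a=q-1-q/p.$$
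The two exponents cannot both vanish, since that would force $v>0$ and $u/v=1+q/p>1$. So $\log\Gamma_t/\log n$ stays away from zero unless $(\alpha,\alpha')$ lies on one of finitely many lines. ■

**Proof of Corollary 2.3.** Rewrite (2) as
$$\frac{h_t}{h_*}=\max\Big\{1,\min\Big[\Big(\frac{(\xi_{t-1}/h_*)^p}B\Big)^{\frac1{q+p}},\Big(\frac{m\xi_{t-1}\log n}B\Big)^{\frac1q}\Big]\Big\}.\tag{A14}$$

(i) For $t=1$, the two numerators are $B_1$ and $B_2$. The first two claims follow from Proposition 2.2(i) and (ii).

For the third, raise the budget to $\max(B,\lceil B_*/\log n\rceil)$, which is still $o(B_*)$. This cannot increase $\mathcal E_1$. Now $h_1/h_*\to\infty$ and $h_1/h_*\le\log n$. Hence $\Gamma_1=(B_1/B_2)(h_*/h_1)^p\log n$ meets the condition of Proposition 2.2(iii) with $\kappa/2$.

(ii) Put $e_0=(s-1)/(2s^2+1)$. By (2), (3) and $B\ge\log n$,
$$h_1\le\max\big\{h_*,\min\big[m^{-(s-1)/q},(m^{(s+2)/q}/n)^{1/q}\big]\big\}\le\max(h_*,n^{-e_0}).$$
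The second step holds because the two terms of the minimum are monotone in $m$ in opposite directions, and both equal $n^{-e_0}$ at $m=n^{q/(2s^2+1)}$.

Iterating (3) gives $h_R\le\max(h_*,n^{-(s-1)^{R-1}e_0})$, which equals $h_*$ under the stated condition. For $R=2$, that condition reduces to $s^2(2s-5)\ge0$.

(iii) Use the budget $B\log^2n$ in (2). For $t=1$, the two terms of the minimum are $n^{-e_p+o(1)}$ and $n^{-e_0+o(1)}$, where $e_p=(1+pe_0)/(q+p)$ decreases to $e_0$ as $p\to\infty$.

For $s<5/2$ we have $(s-1)e_0<1/q$. Hence, for large $p$, $\xi_1/h_*$ is at least a positive power of $n$. The same holds for $m\xi_1\ge mh_*$, since $q^2>2s^2+1$. Apply (A14) with $t=2$, and then Proposition 2.2(ii).

(iv) In the first round, run Algorithm 1 with $R=1$. Let $\gamma\to0$ so slowly that the constant in Proposition 2.2(i) is $O(\log n)$. By the proof of (ii), the error is $O_p(a_n)$ with $a_n=n^{-(s-1)e_0}\log n$. For $s>5/2$, this is $o(h_*)$.

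In the second round, each machine sends its rounded contribution to (1), computed from all its data with $h=h_*$. Proposition 2.1 gives the representation.

By dominated convergence, $h^3\operatorname{Var}\{\zeta_h(\beta_0;X,Y)\}\to\|\mathcal K'\|_2^2D$. The summands of $\sqrt{nh^3}\{S_{nh}(\beta_0)-ES_{nh}(\beta_0)\}$ are bounded by $C(nh)^{-1/2}\to0$. The Lindeberg central limit theorem completes the proof. ■
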